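# Connectivity-based $k$-median clustering under link failures

Claude

*Autonomous unpublished manuscript*

**Abstract**
Wan et al. showed that the $k$-median problem is polynomial when each node pays for the longest link on its best path to a server. We ask what remains of this result when up to $q$ links may fail. Each node moves to the cheapest server it can still reach, and is charged for its own worst case. For $q=1$, greedy selection fails, but optimal medians on $n$ nodes can be found in $O(kn^3)$ time. For every fixed $q\ge2$, approximation within $n^{1-\varepsilon}$ is NP-hard, even for (non-metric) dissimilarities taking three values. With two values and unit demands, the problem is polynomial for every fixed $q$; the algorithm also solves the maximum-cover source location problem for every fixed edge-connectivity. Finally, for all $q\ge1$, we find in polynomial time at most $(1+\varepsilon)qk$ servers whose cost is at most $1+1/\varepsilon$ times the optimum for $k$ servers. When nodes carry demands written in binary, the factor $q$ is optimal under the Unique Games Conjecture.

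**Keywords** Connectivity · Clustering · $k$-medians · Link failures · Source location

## 1 Introduction

Partition-based clustering chooses $k$ servers and lets every node take the cheapest one. Minimizing the total cost is the $k$-median problem, which is NP-hard for general distances. Wan et al. [1] replaced distance by connectivity: the cost of a path is its longest link. They showed that optimal medians can then be chosen greedily, one at a time, using a minimum spanning tree (MST).

This cost trusts a single path. One accidental short link can make a whole group of nodes look well served, and losing that link can change all their costs. It is therefore natural to charge each node the cost it is guaranteed when any $q$ links are lost. We have not found this version of the problem in the literature. Three questions arise:

1. Does the greedy rule survive?
2. For which $q$ can the optimum still be computed?
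3. Where it cannot, how many extra servers make up for the difficulty?

The results can be summarized as follows:

1. The greedy rule fails for $q=1$, but the problem remains polynomial (Theorem 1).
2. For unit demands and fixed $q$, the problem is polynomial if $q\le1$ or the dissimilarities take at most two values. With $q\ge2$ and three values, approximation within $n^{1-\varepsilon}$ is NP-hard (Theorems 1, 2 and 4). If $q$ is part of the input, two values already make the exact problem NP-hard (Theorem 5).
3. For every $q\ge1$, a factor $(1+\varepsilon)q$ in the number of servers buys a factor $1+1/\varepsilon$ in the cost (Theorem 3). For general demands, the factor $q$ cannot be lowered under the Unique Games Conjecture (Theorem 6).

Section 2 reviews related work. Section 3 defines the problem and solves the polynomial cases. Section 4 gives the algorithm with extra servers. Section 5 proves the lower bounds, and Section 6 concludes.

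## 2 Related work

Earlier research falls into two groups: medians in ultrametrics, and source location.

The cost of [1] is an ultrametric. Cohen-Addad et al. [2] solved $k$-median on hierarchically separated trees. Draganov et al. [3] solved it in every ultrametric, for all $k$ at once, in the time needed for sorting once the tree of the ultrametric is given. If a node had to keep the same server through all failures, its cost would be a maximum of ultrametrics, hence an ultrametric, and [3] would apply. Our problem differs because a node may change servers. The fault-tolerant $k$-median problem [4] is also different: it assigns each client to several servers in a fixed metric.

Source location asks for the fewest servers such that every other node has a prescribed number of edge-disjoint paths to them. It is polynomial in undirected graphs [5], and approximations are known for many variants [6]. The closest work to ours is the *maximum-cover source location problem* of Sugihara and Ito: place $k$ servers in one graph so as to maximize the weight of the nodes that are servers or have $\ell$ edge-disjoint paths to them. They solved it for $\ell=2$, for trees and for $(\ell-1)$-edge-connected graphs [7], and later for $\ell=3$ [8]. We know of no earlier polynomial algorithm for $\ell\ge4$ in general graphs. Theorem 2 gives one for every fixed $\ell$, and Theorem 5 proves NP-hardness for unbounded $\ell$. Our $k$-median problem requires one set of servers to work for a whole nested family of graphs. This keeps $\ell=2$ polynomial but makes $\ell=3$ hard.

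Several tools are borrowed. Proof 1 combines the subtree spanned by the servers, as in [7], with dynamic programming in the style of Tamir [9]. Proof 2 uses the uncrossing argument of Gomory and Hu [10]. Proof 3 uses filtering [11], the piercing of unions of subtrees [12], and the round-or-cut method [13]. The gadget in Proof 4 resembles the orientation problems of [14].

## 3 Clustering theory under link failures

### 3.1 A new cost function

Let $X$ be a set of $n$ nodes. Every pair of distinct nodes is a *link* $e$, with a nonnegative integer dissimilarity $d(e)$. Let $R$ be the largest dissimilarity. Each node has a positive integer demand $w(x)$; the setting of [1] is that of *unit demands*, $w\equiv1$. We write $w(U)=\sum_{x\in U}w(x)$. Let $1\le k\le n$ and $0\le q\le n-2$, so that $q$ failures cannot disconnect $X$.

**Definition 1** For a set $F$ of links, let $\mathrm{cost}_F(x,y)$ be the minimum, over paths from $x$ to $y$ avoiding $F$, of the largest dissimilarity on the path. Put $\mathrm{cost}_F(x,x)=0$. For a nonempty server set $S\subseteq X$, let
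$$\mathrm{Ncost}_q(x)_S=\max_{|F|\le q}\ \min_{s\in S}\mathrm{cost}_F(x,s),\qquad \mathrm{Tcost}_q(S)=\sum_{x\in X}w(x)\,\mathrm{Ncost}_q(x)_S .$$
The minimum of $\mathrm{Tcost}_q(S)$ over $|S|=k$ is denoted by $\mathrm{OPT}_q(k)$.

For $q=0$ this is the problem of [1]. Adding a server never increases a cost.

**Example** Take five nodes with unit demands and $q=1$. The triangle $x_2x_3x_4$ and the links $x_1x_2$, $x_4x_5$ have dissimilarity 0, and all other links have dissimilarity 1. A single server costs 2 on the triangle and 4 elsewhere. The only pair of cost 0 is $\{x_1,x_5\}$. Hence optimal medians are not nested, and the greedy rule has no finite approximation ratio.

### 3.2 The equivalent problem

For a graph $G$ on $X$, let $\delta(U)$ count the edges with exactly one end in $U$. A node is *exposed for $S$ in $G$* if it lies in a set $U\subseteq X\setminus S$ with $\delta(U)\le q$. By Menger's theorem, a node outside $S$ is not exposed exactly when it has $q+1$ edge-disjoint paths to $S$.

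For $r\ge0$, let $G_r$ be the graph of links with $d\le r$, and let $\delta_r$ be its cut function.

**Lemma 1** *$\mathrm{Ncost}_q(x)_S>r$ if and only if $x$ is exposed for $S$ in $G_r$. Consequently,*
$$\mathrm{Tcost}_q(S)=\int_0^R w(\{x: x\text{ is exposed for }S\text{ in }G_r\})\,dr .$$

*Proof* If deleting $F$ separates $x$ from $S$ in $G_r$, take for $U$ the component of $x$ in $G_r-F$. Conversely, given $U$, take for $F$ the links of $G_r$ that leave it. □

### 3.3 Solve the optimal medians

**Theorem 1** *For $q=1$, arbitrary dissimilarities and arbitrary demands, an optimal set of $k$ medians can be found with $O(kn^3)$ arithmetic operations.* **(see Proof 1)**

**Theorem 2** *Let $G$ be an undirected multigraph with $m$ edges and nonnegative node weights. A set of $k$ servers minimizing the weight of the exposed nodes can be found in time $(m+1)^q$ times a polynomial in the input size.*

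*In particular, if demands are unit and $d$ takes at most two values, $\mathrm{OPT}_q(k)$ can be computed in time $n^{O(q+1)}$.* **(see Proof 2)**

The first statement is the maximum-cover source location problem with $\ell=q+1$.

### 3.4 Relevant proof

#### 3.4.1 Proof 1 – Theorem 1

Let $T$ be an MST. For an edge $e$ of $T$, let $\rho(e)$ be the least dissimilarity of another link joining the two components of $T-e$. Then $d(e)\le\rho(e)\le R$.

We turn $T$ into a tree $T'$ whose leaves are the nodes of $X$ and whose other vertices have degree three. Replace each node $x$ of degree $g\ge2$ by a path of $g-1$ new vertices. Attach to this path the $g$ old edges and a new edge leading to the leaf $x$. All new edges get $d=\rho=0$.

Fix $S$ and a level $r$. In $T'$, define:

- $K_r(v)$, the component of $v$ in the forest of edges with $\rho\le r$;
- $H_r$, the union of all paths with both ends in $S$ that use only edges with $d\le r$. A single server counts as such a path.

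**Lemma 2** *A node $x$ is not exposed in $G_r$ if and only if $K_r(x)$ meets $H_r$.*

*Proof* Let $T_r$ and $T'_r$ be the forests of edges with $d\le r$. Since $T$ is minimal, the tree path between the ends of any link of $G_r$ lies in $T_r$. So $T_r$ and $G_r$ have the same components, and no link outside $T$ is a bridge of $G_r$. An edge $e$ of $T_r$ lies on a cycle of $G_r$ exactly when $\rho(e)\le r$. If $\rho(e)>r$, the tree paths of the other links of $G_r$ avoid $e$, so $G_r-e$ and $T_r-e$ have the same components.

Hence $x$ is not exposed exactly when it is joined to $S$ in $T_r$ and stays so after the deletion of any one edge with $\rho>r$. New edges have $d=\rho=0$, so the same criterion holds in $T'_r$.

Suppose $y\in K_r(x)\cap H_r$. The path from $x$ to $y$ lies in $T'_r$ and survives the deletion. Also, $y$ lies on a path between servers and stays joined to one of its ends. So $x$ is not exposed.

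Conversely, suppose $K_r(x)$ misses $H_r$. If the component of $x$ in $T'_r$ has no server, $x$ is exposed. Otherwise, the part of $H_r$ in this component is a subtree containing all its servers. The path from $K_r(x)$ to this subtree starts with an edge having $\rho>r$, and that edge separates $x$ from the servers. □

For a vertex or edge of $T'$, let $\mu(\cdot)$ be the least $r$ at which it belongs to $H_r$, or $\infty$ if there is none. Let $M_r(v)$ be the total demand of the leaves in $K_r(v)$. Put
$$\Phi_v(t)=\int_t^R M_r(v)\,dr\quad(0\le t\le R),\qquad \Phi_v(\infty)=0 .$$
Root $T'$ at a leaf $x_0$, and let $e_v$ be the edge from $v\ne x_0$ to its parent.

**Lemma 3**
$$\mathrm{Tcost}_1(S)=R\,w(X)-\sum_v\Phi_v(\mu(v))+\sum_{v\ne x_0}\Phi_v\big(\max\{\mu(e_v),\rho(e_v)\}\big).\tag{1}$$

*Proof* Each tree $K=K_r(v)$ lies in one component of $T'_r$, so $K\cap H_r$ is empty or a tree. Its number of vertices minus its number of edges is therefore 0 or 1, respectively. By Lemma 2, the demand that is not exposed in $G_r$ equals
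$$\sum_{v\in H_r}M_r(v)-\sum_{v:\ e_v\in H_r,\ \rho(e_v)\le r}M_r(v).$$
Integrate over $r$ and apply Lemma 1. □

*Proof of Theorem 1* Define the *value* of a server set, seen from a vertex, as the least over its servers of the largest $d$ on the path in $T'$ to that server. The empty set has value $\infty$. There are at most $n+1$ possible values. The function $\mu$ is determined by such values:

- At a leaf, $\mu$ is 0 for a server and $\infty$ otherwise.
- At an inner vertex, $\mu$ is the median of the values of its three branches.
- For an edge $e_v$, we have $\mu(e_v)=\max\{a,b\}$. Here $a$ and $b$ are the values, seen from the parent of $v$, of the servers inside and outside the subtree of $v$.

Thus the terms of (1) that belong to a subtree depend on the outside servers only through one value $b$.

Let $A_v(j,a,b)$ be the least sum of the terms of (1) for the vertices and edges of the subtree of $v$. The minimum is over sets of $j$ servers in the subtree with value $a$, given outside value $b$, both seen from $v$. Define $B_v(j,a,b)$ likewise, but include the term of $e_v$ and measure both values from the parent of $v$. Impossible entries are $+\infty$.

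At a leaf, $A_v(1,0,b)=-\Phi_v(0)$ and $A_v(0,\infty,b)=0$. Along an edge,
$$B_v(j,a,b)=\Phi_v(\max\{a,b,\rho(e_v)\})+\min_{a':\ \max\{a',d(e_v)\}=a}A_v\big(j,a',\max\{b,d(e_v)\}\big).$$
At a vertex with children $v_1,v_2$, the entry $A_v(j,a,b)$ is the minimum of
$$B_{v_1}(j_1,a_1,\min\{b,a_2\})+B_{v_2}(j_2,a_2,\min\{b,a_1\})-\Phi_v(\mathrm{med}\{a_1,a_2,b\})\tag{2}$$
over $j_1+j_2=j$ and $\min\{a_1,a_2\}=a$. If $u$ is the child of $x_0$, then
$$\mathrm{OPT}_1(k)=R\,w(X)+\min_a\min\{B_u(k,a,\infty),\ B_u(k-1,a,0)-\Phi_{x_0}(0)\}.$$
Backtracking gives the medians.

It remains to count operations. The numbers $\rho(e)$ and the required values of $\Phi$ take $O(n^3)$ operations, and the edge steps take $O(kn^3)$. In (2), fix $j_1,j_2$ and assume by symmetry that $a=a_1\le a_2$.

- If $a_2\ge b$, only the term $B_{v_2}(j_2,a_2,\min\{a,b\})$ depends on $a_2$. Its minimum over $a_2\ge\max\{a,b\}$ is a suffix minimum.
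- If $a_2<b$, then (2) equals $B_{v_1}(j_1,a,a_2)+B_{v_2}(j_2,a_2,a)-\Phi_v(a_2)$, which does not involve $b$. Its minimum over $a\le a_2<b$ is a prefix minimum.

So each pair $(j_1,j_2)$ costs $O(n^2)$. If the two subtrees have $n_1$ and $n_2$ leaves, there are $O(\min\{k,n_1\}\min\{k,n_2\})$ pairs. This product counts pairs of leaves formed from the last $k$ leaves of the left subtree and the first $k$ of the right one. Such leaves are fewer than $2k$ apart in left-to-right order, and each pair of leaves is counted at one vertex at most. The products therefore sum to $O(kn)$. □

#### 3.4.2 Proof 2 – Theorem 2

We use the standard inequalities
$$\delta(U\cap Y)+\delta(U\cup Y)\le\delta(U)+\delta(Y),\tag{3}$$
$$\delta(U\setminus Y)+\delta(Y\setminus U)\le\delta(U)+\delta(Y).\tag{4}$$

Fix a nonempty $A\subseteq X$. For $x\notin A$, consider the sets minimizing $\delta(U)$ subject to $x\in U\subseteq X\setminus A$. By (3) there is a unique smallest one, $D_x$, and one maximum flow finds it. It is connected, since the component of $x$ inside it has no larger cut. The *pockets* of $A$ are the maximal sets among those $D_x$ with $\delta(D_x)\le q$.

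**Lemma 4** *The pockets of $A$ partition the set of nodes exposed for $A$. If $S\supseteq A$ and $P$ is a pocket, then a node of $P$ is exposed for $S$ if and only if it is exposed for $S\cup(X\setminus P)$.*

*Proof* If $x\in D_x$ and $U$ avoids $A$, then $D_x\cup U$ is a competitor for $D_x$. So $\delta(D_x\cup U)\ge\delta(D_x)$, and (3) gives
$$\delta(D_x\cap U)\le\delta(U).\tag{5}$$
If $y\in D_x$, apply (5) with $U=D_y$; minimality gives $D_y\subseteq D_x$. The case $x\in D_y$ is symmetric. In the remaining case, $D_x\setminus D_y$ and $D_y\setminus D_x$ are competitors for $D_x$ and $D_y$. By (4) both are minimizers, so $D_x\cap D_y=\emptyset$. Hence the pockets are disjoint. All their nodes are exposed, and every exposed node lies in one.

For the second claim, let $U$ expose $y\in P$ for $S$. By (5), $P\cap U$ exposes $y$ for $S\cup(X\setminus P)$. The converse holds because removing servers preserves exposure. □

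*Proof of Theorem 2* A *state* is either $X$ or a nonempty connected set $D$ with $\delta(D)\le q$. A connected state is a component of $G-F$ for some $|F|\le q$, so there are at most $n(m+1)^q+1$ states.

Let $f(D,j)$ be the least weight exposed for $S\cup(X\setminus D)$, over $S\subseteq D$ with $|S|\le j$. Since $\delta(D)\le q$, we have $f(D,0)=w(D)$. For $j\ge1$,
$$f(D,j)=\min_{s\in D}\ \min_{j_1+\dots+j_t\le j-1}\ \sum_{i=1}^t f(P_i,j_i),\tag{6}$$
where $P_1,\dots,P_t$ are the pockets of $A=(X\setminus D)\cup\{s\}$.

To see this, note that an optimal $S$ may be taken nonempty. For any $S\subseteq D$ containing $s$, nodes outside the pockets are not exposed. By Lemma 4, the nodes exposed in $P_i$ are exactly those exposed for $(S\cap P_i)\cup(X\setminus P_i)$. The pockets are disjoint and avoid $s$, so they can be optimized separately. This proves (6).

Each $P_i$ is a state smaller than $D$. The inner minimum is a knapsack recursion with budget at most $k$. Evaluating the states in order of size gives $f(X,k)$ and an optimal set within the stated time. Pad the set to $k$ servers if necessary.

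Finally, let demands be unit and let $d$ take values in $\{\alpha,\beta\}$ with $\alpha<\beta$. For $|S|=k$,
$$\mathrm{Tcost}_q(S)=\alpha(n-k)+(\beta-\alpha)\,|\{x:x\text{ is exposed in }G_\alpha\}| ,$$
so the first part applies to $G_\alpha$. □

## 4 Clustering algorithm

### 4.1 Partitioning model with extra servers

**Theorem 3** *There is a polynomial-time algorithm that, given any instance with $q\ge1$ and a rational $\varepsilon>0$, returns a set $S$ with*
$$|S|\le(1+\varepsilon)qk,\qquad \mathrm{Tcost}_q(S)\le(1+1/\varepsilon)\,\mathrm{OPT}_q(k).$$
*Here $q$ is part of the input.* **(see Proof 3)**

For a nonempty $U\subsetneq X$, let $h(U)$ be the $(q+1)$-th smallest dissimilarity among the links leaving $U$, counted with multiplicity. For an integer $Z$, let $P(Z)$ be the polytope of nonnegative vectors $y,z\in\mathbb R^X$ satisfying $y(X)=k$, $\sum_xw(x)z_x\le Z$ and
$$z_x\ge h(U)\,(1-y(U))\qquad\text{for all }x\in U\subsetneq X .\tag{7}$$

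Put $\theta=1/((1+\varepsilon)q)$. The following routine takes a point $(y,z)$ that satisfies all constraints except possibly (7).

**Step 1** (Building the tree): Root an MST $T$.

**Step 2** (Choosing the servers): Visit the nodes with children before parents. If the remaining subtree of the current node has $y$-mass at least $\theta$, add the node to $S$ and remove that subtree.

**Step 3** (Computing the costs): Compute $c_x=\mathrm{Ncost}_q(x)_S$ by minimum cuts. If $c_x>0$, also find a set $U_x\ni x$ that avoids $S$, is connected in $G_{c_x-1}$, and has $\delta_{c_x-1}(U_x)\le q$.

**Step 4** (Testing): If some pair $(x,U_x)$ violates (7), report that inequality. Otherwise return $S$.

### 4.2 Proof 3 – Algorithm

**Lemma 5** *If the routine returns $S$, then $|S|\le(1+\varepsilon)qk$ and $\mathrm{Tcost}_q(S)\le(1+1/\varepsilon)Z$.*

*Proof* The removed subtrees are disjoint and have mass at least $\theta$, so $|S|\le k/\theta$. Each component of $T-S$ is the subtree that remained when its top node was visited. It therefore has mass less than $\theta$. In particular, $S$ is nonempty.

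Let $c_x>0$ and $r=c_x-1$. The set $U_x$ exists by Lemma 1: take the component of $x$ inside an exposing set. It lies in one component $K$ of the forest $T\cap G_r$, because this forest has the same components as $G_r$.

Let $j\le q$ be the number of edges of $K$ leaving $U_x$. If $j=0$, then $U_x=K$. Otherwise, deleting these edges splits $K$ into $j+1$ subtrees. Each lies inside or outside $U_x$, and at least one lies outside. In both cases, $U_x$ is a union of at most $q$ subtrees of $T-S$. Hence
$$y(U_x)<q\theta=\frac1{1+\varepsilon}.$$
Also $h(U_x)\ge c_x$. So (7) gives $z_x\ge c_x\,\varepsilon/(1+\varepsilon)$. Multiply by $w(x)$ and sum. □

*Proof of Theorem 3* If $Z\ge\mathrm{OPT}_q(k)$, then $P(Z)$ is nonempty. Indeed, let $y$ be the indicator of an optimal set and let $z$ list its node costs. If $U$ contains a server, the right side of (7) is at most 0. Otherwise Lemma 1 gives $z_x\ge h(U)$.

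The ellipsoid method decides in polynomial time whether a polytope is empty, given a separation oracle and a polynomial bound on the encoding length of its inequalities [15]. Run it on $P(Z)$. At each queried point, check the explicit constraints and then call the routine. Either the routine eventually returns a set, or every answer is a valid violated inequality and the method certifies that $P(Z)$ is empty.

Binary search over $0\le Z\le R\,w(X)$ finds an integer $Z$ for which a set is returned while $P(Z-1)$ is empty. Then $Z\le\mathrm{OPT}_q(k)$, and Lemma 5 completes the proof. □

## 5 Hardness and analysis

### 5.1 Limits of the algorithms

**Theorem 4** *Fix $q\ge2$ and $\varepsilon>0$. It is NP-hard to approximate $\mathrm{OPT}_q(k)$ within a factor $n^{1-\varepsilon}$, even with unit demands and only three dissimilarity values, all positive.* **(see Proof 4)**

The exponent is best possible. Source location [5], applied to each $G_r$, minimizes the largest node cost, and for unit demands this is an $n$-approximation.

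**Theorem 5** *If $q$ is part of the input, computing $\mathrm{OPT}_q(k)$ is NP-hard even with unit demands and dissimilarities in $\{0,1\}$. Equivalently, maximum-cover source location is NP-hard on simple graphs with unit weights.* **(see Proof 5)**

**Theorem 6** *Fix $q\ge2$ and $c\ge1$, and let dissimilarities and demands be written in binary. Suppose a polynomial-time algorithm always returns at most $ck$ servers of total cost at most $2^n\,\mathrm{OPT}_q(k)$. If $\mathrm P\ne\mathrm{NP}$, then $c\ge q-1$. If the Unique Games Conjecture also holds, then $c\ge q$.* **(see Proof 6)**

### 5.2 Relevant proof

Vertex cover, and hence independent set, is NP-hard on cubic graphs [16]. In $q$-uniform hypergraphs, approximating vertex cover within any constant below $q-1$ is NP-hard for $q\ge3$ [17]. Under the Unique Games Conjecture, the same holds for any constant below $q$, for $q\ge2$ [18].

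#### 5.2.1 Proof 4 – Theorem 4

Let $\Gamma=(V,E)$ be a cubic graph with $N$ vertices. We ask whether it has a vertex cover of size at most $\kappa\le N$. Fix an integer $p\ge3/\varepsilon$, put $W=N^p$, and assume $N$ is large. Build the following nodes.

- For each $u\in V$, a *hub* $Q_u$ of $W$ nodes with mutual dissimilarity 1.
- For each edge $e=uv$, a *block* $D_e$ of $q+2$ nodes with mutual dissimilarity $W$. Two of them are *ports*. The port $\pi_{e,u}$ has dissimilarity 1 to one node of $Q_u$, and $\pi_{e,v}$ to one node of $Q_v$.
- For each hub, $q-2$ *pendant nodes*, each with dissimilarity 1 to one node of that hub.

All other dissimilarities are $W^2$. Put $k=|E|+(q-2)N+\kappa$. Each hub has exactly $q+1$ outside neighbors in $G_1$, namely three ports and its pendant nodes.

**A small cover gives a small cost.** Let $C$ be a cover with $|C|\le\kappa$. Put servers on all pendant nodes, on one node of $Q_u$ for each $u\in C$, and on one port of each block. In the block $D_e$, choose the port at the end of $e$ outside $C$, if there is such an end.

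Every hub now contains a server or has $q+1$ links of $G_1$ to servers. A clique on at least $q+2$ nodes cannot be split by $q$ failures. So hub nodes cost at most 1 and block nodes at most $W$. Therefore
$$\mathrm{OPT}_q(k)\le NW+(q+1)|E|W\le3qNW .$$

**A small cost gives a small cover.** Suppose $|S|=k$ and $\mathrm{Tcost}_q(S)<W^2$. For $r<W^2$, every block and every pendant node has $\delta_r\le2\le q$. By Lemma 1, each of them contains a server. This leaves $\kappa$ further servers.

Let $C$ consist of all $u$ whose hub contains a server, together with one end of each edge whose block contains at least two servers. Then $|C|\le\kappa$.

Suppose $C$ misses an edge $e=uv$. Then $Q_u$ and $Q_v$ have no server, and $D_e$ has exactly one. Some port, say $\pi_{e,u}$, is not a server. The set $Q_u\cup\{\pi_{e,u}\}$ avoids $S$ and has $\delta_r\le q$ for all $r<W$. So each of the $W$ nodes of $Q_u$ costs at least $W$, a contradiction. Hence $C$ is a cover.

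The gap between the two cases is $W/(3qN)=N^{p-1}/(3q)$, while $n\le2N^{p+1}$. Since $(p+1)(1-\varepsilon)<p-2$, the gap exceeds $n^{1-\varepsilon}$ for large $N$. □

#### 5.2.2 Proof 5 – Theorem 5

Let $\Gamma=(V,E)$ be cubic and let $2\le k\le|V|$. Form $G$ by adding a clique $Q$ on $6k+1$ nodes and joining every vertex of $V$ to three nodes of $Q$. Give the edges of $G$ dissimilarity 0 and all other links dissimilarity 1. Put $q=6k-1$.

A vertex of $V$ has degree $6\le q$, so it is exposed unless it is a server. Thus $k$ servers cost at least $|V|-k$. Equality holds exactly when $S\subseteq V$ and no node of $Q$ is exposed.

Let $S\subseteq V$. A cut splitting $Q$ has at least $6k$ edges. So a node of $Q$ is exposed exactly when $\delta(Y)\le q$ for some $Y$ with $S\subseteq Y\subseteq V$. Adding a vertex of $V$ to $Y$ adds three edges to the cut and removes at most three. The minimum is therefore $\delta(S)=6k-2e(S)$, where $e(S)$ counts the edges inside $S$. Hence $\mathrm{OPT}_q(k)=|V|-k$ if and only if $\Gamma$ has an independent set of size $k$. □

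#### 5.2.3 Proof 6 – Theorem 6

Take a $q$-uniform hypergraph with vertex set $V$, edges $e_1,\dots,e_m$ and minimum cover size $\tau$. Create a node $o$, nodes $v_1,\dots,v_{2m}$ for each $v\in V$, and nodes $x_1,\dots,x_m$. Let $n$ be their total number and put $L=n2^{n+1}$.

- For each $v$, the links of the path $o,v_1,\dots,v_{2m}$ have dissimilarity 1.
- For each $v\in e_i$, the links $x_iv_{2i-1}$ and $x_iv_{2i}$ have dissimilarity $L^i$.
- All other links have dissimilarity $L^{m+1}$.

The demand of $x_i$ is $L^{m+1-i}$, and all other demands are 1. The instance has polynomial size.

Given a minimum cover $C$, put servers at $o$ and at $v_{2m}$ for $v\in C$. In $G_{L^i}$, the node $x_i$ has $q$ edge-disjoint paths to $o$, one through each $v_{2i-1}$ with $v\in e_i$. It has one more path, through $v_{2i}$ to $v_{2m}$, for some $v\in C\cap e_i$. So $x_i$ costs at most $L^i$. Every node then contributes at most $L^{m+1}$, and
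$$\mathrm{OPT}_q(\tau+1)\le nL^{m+1}.$$

Now consider
$$U_i=\{x_i\}\cup\{v_j: v\in e_i,\ j\ge2i-1\}.$$
For $r<L^{i+1}$, only $q$ path links can leave $U_i$ in $G_r$. Indeed, the earlier nodes $x_{i'}$ attach outside $U_i$, and the links of the later ones are absent. If a server set misses $U_i$, then $x_i$ contributes at least $L^{m+2}>2^n\,nL^{m+1}$.

So for $k=\tau+1$, the assumed algorithm returns a set meeting every $U_i$. Replace each server $v_j$ by $v$, replace each server $x_i$ by any vertex of $e_i$, and discard $o$. The result is a cover of size at most $c(\tau+1)$.

Try all $k\le|V|+1$ and keep the smallest valid cover. For any fixed $\eta>0$, the case $\tau\le c/\eta$ can be solved by exhaustive search. We obtain a $(c+\eta)$-approximation for hypergraph vertex cover, and [17, 18] give the theorem. (For $q=2$ the first bound is just $c\ge1$.) □

### 5.3 Weakness analysis

The instances of Theorem 4 violate the triangle inequality. Adding $R$ to every dissimilarity produces a metric and, for unit demands, raises the cost of every $k$-set by $R(n-k)$. So the exact problem is NP-hard on metrics for every fixed $q\ge2$, but the approximation gap does not carry over. We prove no lower bound for points in a fixed Euclidean space.

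Theorem 6 uses large demands, and we do not know whether its bound holds for unit demands. We also do not know whether the exponent in Theorem 2 can be made independent of $q$.

Finally, the results concern the choice of medians. Once the failed links are known, clusters can be formed by the assignment rule of [1]. Clustering quality on real data has not been tested.

## 6 Conclusion

The polynomial solvability of the connectivity-based $k$-median problem survives one link failure, although the greedy rule does not. For general dissimilarities, it does not survive two unless P = NP. For fixed $q$ and unit demands, the difficulty comes from serving several dissimilarity levels with one set of servers, since a single level is polynomial. Allowing about $q$ times as many servers restores a constant-factor guarantee. For general demands, this factor is the right one under the Unique Games Conjecture.

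## References

1. Wan J, Zhang K, Guo Z, Miao D (2023) A new clustering algorithm based on connectivity. Appl Intell 53:20272–20292
2. Cohen-Addad V, Lattanzi S, Norouzi-Fard A, Sohler C, Svensson O (2021) Parallel and efficient hierarchical k-median clustering. In: NeurIPS
3. Draganov A, Weber P, Jørgensen R, Beer A, Plant C, Assent I (2025) Ultrametric cluster hierarchies: I want 'em all! In: NeurIPS. arXiv:2502.14018
4. Hajiaghayi M, Hu W, Li J, Li S, Saha B (2013) A constant factor approximation algorithm for fault-tolerant k-median. arXiv:1307.2808
5. Arata K, Iwata S, Makino K, Fujishige S (2002) Locating sources to meet flow demands in undirected networks. J Algorithms 42:54–68
6. Kortsarz G, Nutov Z (2012) Approximating source location and star survivable network problems. arXiv:1210.4728
7. Sugihara K, Ito H (2006) Maximum-cover source-location problems. IEICE Trans Fundam E89-A(5):1370–1377
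8. Sugihara K, Ito H (2009) Maximum-cover source location problems with objective edge-connectivity three. Math Methods Oper Res 70:183–193
9. Tamir A (1996) An O(pn²) algorithm for the p-median and related problems on tree graphs. Oper Res Lett 19:59–64
10. Gomory RE, Hu TC (1961) Multi-terminal network flows. J SIAM 9:551–570
11. Lin J-H, Vitter JS (1992) ε-approximations with minimum packing constraint violation. In: STOC
12. Alon N (2002) Covering a hypergraph of subgraphs. Discrete Math 257:249–254
13. Carr RD, Fleischer LK, Leung VJ, Phillips CA (2000) Strengthening integrality gaps for capacitated network design and covering problems. In: SODA
14. Asahiro Y, Jansson J, Miyano E, Ono H (2016) Degree-constrained graph orientation: maximum satisfaction and minimum violation. Theory Comput Syst 58:60–93
15. Grötschel M, Lovász L, Schrijver A (1988) Geometric algorithms and combinatorial optimization. Springer
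16. Alimonti P, Kann V (2000) Some APX-completeness results for cubic graphs. Theor Comput Sci 237:123–134
17. Dinur I, Guruswami V, Khot S, Regev O (2005) A new multilayered PCP and the hardness of hypergraph vertex cover. SIAM J Comput 34:1129–1146
18. Khot S, Regev O (2008) Vertex cover might be hard to approximate to within 2−ε. J Comput Syst Sci 74:335–349
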